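\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm:} \textsc{#1}\\[2pt]#2\end{minipage}}\end{center}}

\title{Optimal Regret from Linearly Many Queries for\\ Online Submodular Maximization under a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much revenue must be lost while learning which ads to show? Does the loss have to keep growing with time? We study these questions for a sequence of monotone submodular rewards under a matroid constraint of rank $d$ on $n$ items, with full-information feedback. The best previous regret bound at ratios approaching $1-1/e$ is $O(\sqrt{Td\log(n/d)})$ after $T$ rounds. We give an algorithm that evaluates each reward function at most $2n+2$ times and has $(1-1/e)$-regret at most $7\ln|\B|\le 7d\ln(en/d)$ for every $T$, where $\B$ is the set of bases. This is optimal up to a constant factor for every assignment constraint, and there the algorithm evaluates only feasible assignments. Its computation time, however, is proportional to $|\B|$. We therefore give a second algorithm, which runs in polynomial time, makes the same number of queries, and has $(1-1/e)$-regret $O(\sqrt{nd}\,\log n)$ for every $T$. Both rest on a strengthening of the correlation gap inequality, obtained by comparing two continuous greedy paths with the same endpoint.
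\end{abstract}

\section{Introduction}

A search engine fills a few ad slots each time a user arrives, and it learns the value of its choice only afterwards. Similar ads compete for the same click, so the value of a page has diminishing returns. Golovin, Krause and Streeter~\cite{GKS} modeled such problems as the repeated choice of an independent set of a matroid against a sequence of monotone submodular functions. With polynomially many function evaluations, no constant ratio above $1-1/e$ is possible even offline~\cite{MSV}. Performance is therefore measured by the \emph{$(1-1/e)$-regret}, the shortfall from $1-1/e$ times the reward of the best fixed set.

Their paper gives two online algorithms. For assignments to $K$ positions, \textsc{TGonline} has $(1-1/e)$-regret $\tilde O(K^{3/2}T^{3/4})$ and evaluates only feasible sets. For a matroid of rank $d$ on $n$ items, \textsc{OnlineContinuousGreedy} with step size $\delta$ has ratio $1-1/e-d\delta$ and regret $O(d\sqrt{ngT})$, where $g$ bounds the value of one item. Harvey, Liaw and Soma~\cite{HLS} improved the regret to $O(\sqrt{Td\ln(n/d)})$ at ratio $1-1/e-\varepsilon$. This is the best bound we know of for general matroids.

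These algorithms feed linear rewards to online subroutines, and inherit the factor $\sqrt T$ from them. A learner that could evaluate every base in every round would have $(1-1/e)$-regret only $O(\ln|\B|)$, by exponential weights with a constant learning rate~\cite{FS}. We show that $2n+2$ evaluations are enough for this bound, even though $1-1/e$ is the largest constant ratio that polynomially many evaluations allow.

We make four contributions.
\begin{enumerate}
\item[\emph{i)}] An offline procedure, \textsc{Envelope}, uses $2n+2$ queries to bound a submodular function from above by the minimum of two affine functions. The learner's reward covers $1-1/e$ times the mean of this bound, and also a constant fraction of its spread (Theorem~\ref{thm:env}).
\item[\emph{ii)}] An online algorithm, \textsc{EnvelopeHedge}, has $(1-1/e)$-regret at most $7\ln|\B|$ on any matroid (Theorem~\ref{thm:main}). A matching lower bound holds for every assignment constraint (Theorem~\ref{thm:lower}).
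\item[\emph{iii)}] For rewards of curvature at most $c$, a variant has $(1-c/e)$-regret $O(\ln|\B|/c)$, which is again optimal (Corollary~\ref{cor:curv}).
\item[\emph{iv)}] A polynomial-time algorithm, \textsc{EnvelopeGibbs}, has $(1-1/e)$-regret
\[
O\Big(\sqrt{g\,d\ln(en/d)\cdot\min\{T,\;n\ln n\}}\Big)
\]
on any matroid (Theorem~\ref{thm:poly}). Here $1/d\le g\le1$. The bound is never larger in order than those of~\cite{GKS,HLS}, and it stops growing at $T=n\ln n$.
\end{enumerate}
The algorithms in \emph{ii)} and \emph{iii)} are efficient in queries but store a weight for each base. We do not obtain the optimal regret in polynomial time.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:offline} treats a single function, and Section~\ref{sec:online} derives the optimal regret bound. Section~\ref{sec:poly} gives the polynomial-time algorithm. Related work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:conc}.

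\section{The learning problem}\label{sec:problem}

Let $\M$ be a matroid without loops on a set $\V$ of $n\ge2$ items, given by an independence oracle. Its independent sets are called \emph{feasible}. Let $d$ be its rank and $\B$ its set of bases. The convex hull of the indicator vectors $\one_S$ of feasible sets is
\[
P(\M)=\Big\{\pi\in\R_{\ge0}^\V:\ \sum_{v\in A}\pi_v\le\operatorname{rank}(A)\text{ for all }A\subseteq\V\Big\}.
\]
We write
\[
\alpha=1-1/e,\qquad H=d\ln(en/d),\qquad f(v\mid S)=f(S\cup\{v\})-f(S).
\]
Note that $\ln|\B|\le H\le n$. A function $f:2^\V\to\R_{\ge0}$ is monotone submodular if $f(v\mid S)\ge f(v\mid S')\ge0$ whenever $S\subseteq S'$ and $v\notin S'$.

\paragraph{The online problem.}
In round $t$ the learner plays a feasible set $S_t$, earns $f_t(S_t)$, and may then query values of $f_t$. Each $f_t$ is nonnegative, monotone and submodular, and is at most $1$ on feasible sets. It may depend on everything that happened before round $t$, but not on the learner's random choices in round $t$. The \emph{$\rho$-regret} is
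\[
\E\Big[\rho\max_{B\in\B}\sum_{t=1}^Tf_t(B)-\sum_{t=1}^Tf_t(S_t)\Big].
\]
By monotonicity, the maximum over bases equals the maximum over all feasible sets.

\paragraph{Two settings.}
We treat the two full-information settings of~\cite{GKS} together. Each comes with a partition of $\V$ into \emph{blocks} of rank one, and $Q_v$ denotes the block containing $v$.
\begin{itemize}
\item \emph{Assignments.} The blocks are positions $P_1,\dots,P_K$. A set is feasible if it has at most one item in each position, so $d=K$ and $|\B|=\prod_k|P_k|$. Only feasible sets may be queried.
\item \emph{General matroids.} The blocks are singletons, and any subset of $\V$ may be queried.
\end{itemize}
All our upper bounds hold in both settings.

\section{An upper envelope for a single function}\label{sec:offline}

In this section $f:2^\V\to\R_{\ge0}$ is a fixed monotone submodular function.

\subsection{Affine bounds along a path}

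We begin with standard tools, in a form that covers both settings. For $x\in\R_{\ge0}^\V$ let $\pi_v(x)=1-e^{-x_v}$. Call $x$ \emph{playable} if $\pi(x)\in P(\M)$. Every point of $P(\M)$ is playable, and so is every nonnegative vector below a playable one.

For playable $x$, define a random set $R(x)$ as follows. Each block independently contributes at most one item, namely its item $v$ with probability $\pi_v(x)$. Let $F(x)=\E f(R(x))$.

We need a procedure $\textsc{Round}(x)$ that does not look at $f$ and returns a feasible set with
\begin{equation}\label{eq:round}
\E f(\textsc{Round}(x))\ge F(x).
\end{equation}
For assignments it returns $R(x)$. For general matroids it applies randomized pipage or swap rounding~\cite{CCPV,CVZ} to $\pi(x)$. Given $\pi\in P(\M)$, these methods return in polynomial time a feasible set with marginals $\pi$. For every submodular function, its expected value is at least that of a set whose items are drawn independently with marginals $\pi$.

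For a set $R$ with at most one item per block, define the affine function
\[
U_R(y)=f(R)+\sum_{v\notin R}y_v\,f(v\mid R\setminus Q_v).
\]
Its coefficients are nonnegative and can be found with at most $n+1$ queries. We query $R$, the $|R|$ sets obtained by deleting one item from $R$, and the $n-|R|$ sets $(R\setminus Q_v)\cup\{v\}$ with $v\notin R$. For assignments, all of these sets are feasible. By submodularity and monotonicity, every $S\subseteq\V$ satisfies
\begin{equation}\label{eq:upper}
U_R(\one_S)\ge f(R)+\sum_{v\in S\setminus R}f(v\mid R)\ge f(R\cup S)\ge f(S).
\end{equation}

The next lemma is the differential equation behind continuous greedy and the correlation gap~\cite{CCPV}, written as an identity.

\begin{lemma}\label{lem:path}
Let $x$ be playable. Let $y:[0,1]\to\R^\V_{\ge0}$ be a continuous, piecewise linear, coordinatewise nondecreasing path from $0$ to $x$, with velocity $\dot y$. Draw $Z\in[0,1]$ with density $e^z/(e-1)$, and then draw $R\sim R(y(Z))$. Then
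\[
\E\,U_R(\dot y(Z))=\nu,\qquad\text{where }\ \nu:=\frac{eF(x)-f(\emptyset)}{e-1}\le\frac{F(x)}{\alpha}.
\]
\end{lemma}

\begin{proof}
The function $F$ is a polynomial in the numbers $e^{-y_v}$. For playable $y$, a block $Q$ and $R\sim R(y)$, we have
\[
F(y)=\E f(R\setminus Q)+\sum_{v\in Q}(1-e^{-y_v})\,\E f(v\mid R\setminus Q).
\]
The law of $R\setminus Q$ does not depend on the coordinates in $Q$, so $\partial_vF(y)=e^{-y_v}\E f(v\mid R\setminus Q_v)$. The event $v\notin R$ has probability $e^{-y_v}$ and is independent of $R\setminus Q_v$. Hence $\E U_R(a)=F(y)+a\cdot\nabla F(y)$ for every fixed vector $a$. The expectation in the lemma is therefore
\[
\frac1{e-1}\int_0^1\frac{d}{dz}\big(e^zF(y(z))\big)\,dz=\nu.\qedhere
\]
\end{proof}

\subsection{An envelope that pays for its spread}

For a distribution $p$ on $\R_{\ge0}^\V$ and a function $u$, define the \emph{spread} of $u$ and a penalized mean by
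\[
\Delta_p(u)=\min_{m\in\R}\E_p|u-m|,\qquad \Psi_p(u)=\E_pu+\tfrac1{10}\Delta_p(u).
\]
The minimum is attained at any median of $u$. We use two elementary properties.
\begin{itemize}
\item[(P1)] $\Delta_p(u)\le\Delta_p(u')+\E_p|u-u'|$, by the triangle inequality.
\item[(P2)] For $\theta\in[0,1]$, the quantity $\E_pu+\theta\Delta_p(u)$ is monotone in $u$. This holds because $a\mapsto a+\theta|a-m|$ is nondecreasing for each $m$.
\end{itemize}

Think of $p$ as a distribution over candidate solutions, with mean $x$. Lemma~\ref{lem:path} for the straight path gives an upper bound $U$ on $f$ whose expected mean under $p$ is $\nu$. But $\nu$ depends only on the endpoint of the path, while the density of $Z$ favors late times. So consider a second path to $x$ that uses the candidates with small $U$ first and those with large $U$ last. The resulting upper bound still has expected mean $\nu$, now under a weighting that favors the candidates with large $U$. If $U$ has a large spread, the second bound must therefore lie well below the first on some candidates, and we gain by taking their minimum.

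\algbox{Envelope}{
\textbf{Input:} $f$, and a finitely supported distribution $p$ on $\R^\V_{\ge0}$ with playable mean $x$.
\begin{enumerate}
\item Draw $Z,Z'\in[0,1]$ independently with density $e^z/(e-1)$.
\item Draw $R\sim R(Zx)$ and compute $U=U_R$.
\item Let $m$ be a median of $U$ under $p$. Splitting atoms if necessary, write $p=\frac12(p^-+p^+)$, where $p^-$ and $p^+$ are distributions supported on $\{U\le m\}$ and $\{U\ge m\}$. Let $x^-$ and $x^+$ be their means.
\item Let $y(z)=\min\{z,\frac12\}\,x^-+\max\{z-\frac12,0\}\,x^+$. Draw $R'\sim R(y(Z'))$ and compute $U'=U_{R'}$.
\item Return $u=\min\{U,U'\}$.
\end{enumerate}}

\begin{theorem}\label{thm:env}
\textsc{Envelope} makes at most $2n+2$ queries. Its output always satisfies $u(\one_S)\ge f(S)$ for all $S\subseteq\V$, and
\[
\alpha\,\E\,\Psi_p(u)\le F(x).
\]
\end{theorem}

The main step is the following lemma. It says that the gain from taking the minimum is at least a constant fraction of the spread.

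\begin{lemma}\label{lem:gain}
Let $\delta=\E_p[U-u]\ge0$. Then $\E\,\Delta_p(U)\le9\,\E\,\delta$.
\end{lemma}

\begin{proof}
Since $U$ is affine, $U(x^+)+U(x^-)=2U(x)$. By the choice of $p^\pm$, we also have $U(x^+)-U(x^-)=2\E_p|U-m|$. Thus
\begin{equation}\label{eq:pm}
U(x^\pm)=U(x)\pm\Delta_p(U).
\end{equation}
Let $\sigma=+$ if $Z'>\frac12$ and $\sigma=-$ otherwise. The sign $\sigma$ is independent of $R$, and
\[
\kappa:=\Pr[\sigma=+]-\Pr[\sigma=-]=\frac{\sqrt e-1}{\sqrt e+1}>\frac29.
\]
Lemma~\ref{lem:path} for the straight path gives $\E\,U(x)=\nu$. Together with~\eqref{eq:pm}, this yields
\[
\E\,U(x^\sigma)=\nu+\kappa\,\E\Delta_p(U).
\]
Conditioned on $R$, the path in step 4 is a fixed path from $0$ to $x$, and its velocity at $Z'$ is $x^\sigma$. So Lemma~\ref{lem:path} also gives $\E\,U'(x^\sigma)=\nu$.

For every outcome we have $U'\ge u$, $U-u\ge0$ and $p^\sigma\le2p$. Hence
\[
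U'(x^\sigma)=\E_{p^\sigma}U'\ \ge\ \E_{p^\sigma}U-\E_{p^\sigma}[U-u]\ \ge\ U(x^\sigma)-2\delta.
\]
Taking expectations gives $\nu\ge\nu+\kappa\,\E\Delta_p(U)-2\E\delta$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Each of $U$ and $U'$ costs at most $n+1$ queries and satisfies~\eqref{eq:upper}. By (P1) and Lemma~\ref{lem:gain},
\[
\E\Delta_p(u)\le\E\Delta_p(U)+\E\delta\le10\,\E\delta.
\]
Since $\E_pu=U(x)-\delta$, we get $\E\Psi_p(u)\le\nu-\E\delta+\E\delta=\nu\le F(x)/\alpha$.
\end{proof}

\section{An online algorithm with optimal regret}\label{sec:online}

We now run exponential weights~\cite{FS} on the bases, with envelopes in place of the true rewards. The usual analysis loses a variance term in each round, which forces a small learning rate. Here the spread term in Theorem~\ref{thm:env} pays for the variance, so the learning rate can be a constant.

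\algbox{EnvelopeHedge}{
Set $\eta=1/10$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $p_t$ be the distribution on $\{\one_B:B\in\B\}$ with $p_t(\one_B)\propto\exp\big(\eta\sum_{s<t}u_s(\one_B)\big)$. Let $x_t$ be its mean.
\item Play $S_t=\textsc{Round}(x_t)$.
\item Set $u_t=\min\{1,\textsc{Envelope}(f_t,p_t)\}$.
\end{enumerate}}

\begin{theorem}\label{thm:main}
\textsc{EnvelopeHedge} makes at most $2n+2$ queries per round, all of them feasible in the assignment setting. It takes time $|\B|\cdot\mathrm{poly}(n)$ per round. For every $T$,
\[
\E\sum_{t=1}^Tf_t(S_t)\ \ge\ \Big(1-\frac1e\Big)\,\E\max_{B\in\B}\sum_{t=1}^Tf_t(B)-7\ln|\B|.
\]
\end{theorem}

\begin{proof}
Let $r_t=\eta^{-1}\ln\E_{p_t}e^{\eta u_t}$. Let $m$ be a median of $u_t$ under $p_t$, so that $|u_t-m|\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, every $\eta\in(0,1]$ satisfies
\[
\E_{p_t}e^{\eta(u_t-m)}\le1+\eta\,\E_{p_t}[u_t-m]+\eta^2\,\E_{p_t}|u_t-m|.
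\]
Taking logarithms,
\begin{equation}\label{eq:mgf}
r_t\le\E_{p_t}u_t+\eta\,\Delta_{p_t}(u_t).
\end{equation}
The terms $r_t$ telescope. Also $u_t(\one_B)\ge f_t(B)$ for every base, because $f_t(B)\le1$. So for every outcome,
\begin{equation}\label{eq:tele}
\sum_{t=1}^Tr_t=\frac1\eta\ln\Big(\frac1{|\B|}\sum_{B\in\B}e^{\eta\sum_tu_t(\one_B)}\Big)\ \ge\ \max_{B\in\B}\sum_{t=1}^Tf_t(B)-\frac{\ln|\B|}{\eta}.
\end{equation}

Write $\E_t$ for expectation conditioned on $f_t$ and on the history before round $t$. For $\eta=1/10$, the right side of~\eqref{eq:mgf} is $\Psi_{p_t}(u_t)$. The point $x_t$ lies in $P(\M)$, so it is playable. Theorem~\ref{thm:env}, (P2) and~\eqref{eq:round} now give
\begin{equation}\label{eq:pay}
\alpha\,\E_tr_t\le\E_tf_t(S_t).
\end{equation}
Summing over $t$ and using~\eqref{eq:tele} bounds the regret by $10\alpha\ln|\B|\le7\ln|\B|$.
\end{proof}

\paragraph{Rewards of bounded curvature.}
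A function with $f(\emptyset)=0$ has \emph{curvature at most $c$} if $f(v\mid S)\ge(1-c)f(\{v\})$ for all $S$ and $v\notin S$. Splitting off a linear part, as in~\cite{SVW,HLS}, improves the ratio while keeping the regret bounded.

\begin{corollary}\label{cor:curv}
Suppose every $f_t$ has curvature at most a known $c\in(0,1]$. Then a variant of \textsc{EnvelopeHedge} with $3n+2$ queries per round has $(1-c/e)$-regret at most $16\ln|\B|/c$ for every $T$.
\end{corollary}

\paragraph{Time selection.}
Golovin et al.\ also consider the time-selection functions of Blum and Mansour~\cite{BM}. Our bound extends to them.

\begin{corollary}\label{cor:time}
Let $I_1,\dots,I_M:\{1,\dots,T\}\to[0,1]$ be given. A variant of \textsc{EnvelopeHedge} with $2n+2$ queries per round satisfies, for every $j$,
\[
\E\sum_tI_j(t)f_t(S_t)\ge\alpha\,\E\max_{B\in\B}\sum_tI_j(t)f_t(B)-7\ln(M|\B|).
\]
\end{corollary}

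\paragraph{Optimality.}
The next lower bound is an adaptation of the standard coin-flipping argument for prediction with experts. It holds even for linear rewards and for learners with unlimited queries and time.

\begin{theorem}\label{thm:lower}
Fix any positions $P_1,\dots,P_K$, and let $L=\sum_k\lfloor\log_2|P_k|\rfloor\ge\frac12\log_2|\B|$. Every learner has $(1-1/e)$-regret at least $\frac18\min\{T,L\}$ on some fixed sequence of linear rewards. If $c\in(0,1]$ and $T\ge L/c^2$, then every learner has $(1-c/e)$-regret at least $L/(40c)$ on some such sequence.
\end{theorem}

Thus the minimax $(1-1/e)$-regret for every assignment constraint is
\[
\Theta\Big(\min\Big\{T,\ \sum_k\ln|P_k|\Big\}\Big),
\]
and $2n+2$ feasible queries per round attain it. Taking positions of nearly equal size shows that the worst case over matroids of rank $d\le n/2$ is $\Theta(\min\{T,H\})$. The last three statements are proved in Appendix~A.

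\section{Bounded regret in polynomial time}\label{sec:poly}

Envelopes are concave. If we run exponential weights on a convex body instead of on the bases, the weights are therefore log-concave and can be sampled efficiently. The price is a volume term of order $(n\ln n)/\eta$ in the regret. We offset it with a concentrated prior, which allows a learning rate much larger than one.

\subsection{Background: log-concave distributions}

Let $\Phi(y)=\sum_vy_v\ln y_v$. We use two known results.

\begin{fact}[Brascamp--Lieb~\cite{BL}; see also~\cite{BoL}]\label{fact:bl}
Let $D\subseteq\R_{\ge0}^\V$ be a convex body, let $W:\R^\V\to\R$ be concave, and let $\lambda>0$. If $p$ has density proportional to $e^{W-\lambda\Phi}$ on $D$, then every Lipschitz function $\chi$ satisfies
\[
\Var_p\chi\le\frac1\lambda\,\E_p\sum_vy_v\,(\partial_v\chi(y))^2.
\]
\end{fact}

The general inequality is $\Var\chi\le\E[\nabla\chi^{\top}(\nabla^2G)^{-1}\nabla\chi]$, for a density $e^{-G}$ on an open convex set with $\nabla^2G\succ0$. For smooth $W$ we have $\nabla^2G\succeq\lambda\operatorname{diag}(1/y_v)$, which gives the stated form. It extends to all concave $W$ because their mollifications are concave and converge uniformly on $D$.

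\begin{fact}[Log-concave sampling~\cite{AK,LV}]\label{fact:sample}
Let $D$ be a convex body with a membership oracle and $[0,\gamma]^n\subseteq D\subseteq[0,2]^n$. Let $G$ be a convex function on $D$ with an evaluation oracle and $\max G-\min G\le\Lambda$. Then $\mathrm{poly}(n,1/\gamma,\Lambda,1/\varepsilon)$ arithmetic operations and oracle calls suffice to draw a point of $D$ whose law is within total variation distance $\varepsilon$ of the density proportional to $e^{-G}$.
\end{fact}

Running times below count arithmetic operations on real numbers and oracle calls.

\subsection{The algorithm}

Let $g\in[1/d,1]$ be a known upper bound on all the values $f_t(v\mid\emptyset)$. The choice $g=1$ is always valid. We work on the slightly enlarged polytope
\[
D=P(\M)+[0,\gamma]^\V,\qquad\gamma=\frac1{2n^2}.
\]
It contains a small cube above every base. Every $y\in D$ has $y_v\le2$ for all $v$, and $\|y\|_1\le2d$. A vector $y\ge0$ lies in $D$ exactly when $(y-\gamma\one_\V)_+\in P(\M)$, and this can be tested in polynomial time~\cite{Cun}.

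\algbox{EnvelopeGibbs}{
\textbf{Input:} parameters $\eta,\lambda>0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $p_t$ have density proportional to $\exp\big(\eta\sum_{s<t}u_s(y)-\lambda\Phi(y)\big)$ on $D$.
\item Use Fact~\ref{fact:sample} to draw $N_t$ independent samples from $p_t$ with accuracy $\varepsilon_t$, where $N_t$ and $\varepsilon_t$ are given by Lemma~\ref{lem:emp}. Let $\hat p_t$ be their empirical distribution and $x_t$ their mean.
\item Play $S_t=\textsc{Round}(x_t)$.
\item Set $u_t=\min\{1,\textsc{Envelope}(f_t,\hat p_t)\}$.
\end{enumerate}}

\begin{theorem}\label{thm:poly}
\textsc{EnvelopeGibbs} makes at most $2n+2$ queries per round, all of them feasible in the assignment setting.
\begin{enumerate}
\item[(a)] With $\eta=\frac1{19}\sqrt{n\ln(2n)/(gH)}$ and $\lambda=242g\eta^2$, round $t$ takes time $\mathrm{poly}(n,t)$. For every $T$, the $(1-1/e)$-regret is at most
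\[
50\sqrt{g\,H\,n\ln(2n)}=O\big(\sqrt{gnd}\,\log n\big).
\]
\item[(b)] With $\eta=2n\ln(2n)$ and $\lambda=\eta\sqrt{gT/(6H)}$, each round takes time $\mathrm{poly}(n,T)$, and the $(1-1/e)$-regret after $T$ rounds is at most $3\sqrt{gHT}$.
\end{enumerate}
\end{theorem}

Part (a) is the new bound. Part (b) shows that the same algorithm recovers the rate of~\cite{HLS} for short horizons. The proof uses three lemmas.

\subsubsection{The enlarged polytope}

\begin{lemma}\label{lem:D}
Every point of $D$ is playable, and $\max_D\Phi-\min_D\Phi\le3H$.
\end{lemma}

\begin{proof}
Let $y\in D$, let $A\subseteq\V$ be nonempty, and put $\beta=\operatorname{rank}(A)/|A|$. There are no loops, so $\beta\ge1/n$ and $\gamma\le\beta^2/2$. The average of $y_v$ over $A$ is at most $\beta+\gamma$. By concavity and the inequality $1-\beta\le e^{-\beta-\beta^2/2}$,
\[
\sum_{v\in A}(1-e^{-y_v})\le|A|\big(1-e^{-\beta-\beta^2/2}\big)\le|A|\beta=\operatorname{rank}(A).
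\]
Hence $y$ is playable.

For the second claim, $\Phi(y)\le\|y\|_1\ln2\le2d$. Summing the inequality $y_v\ln y_v\ge y_v\ln a+y_v-a$ over $v$, with $a=d/n$, gives $\Phi(y)\ge-2d\ln(n/d)-d$. The two bounds differ by at most $3H$.
\end{proof}

\subsubsection{Using a large learning rate}

Let $\U$ be the class of functions
\[
u(y)=\min\{1,\ a+w\cdot y,\ a'+w'\cdot y\},\qquad a,a'\in[0,1],\quad w,w'\in[0,g]^\V.
\]
On $D$, every $u_t$ agrees with a member of $\U$. Indeed, all marginal values are at most $g$, and a constant term above $1$ can be lowered to $1$ without changing the minimum. The next lemma replaces~\eqref{eq:mgf}.

\begin{lemma}\label{lem:mgf}
Let $p$ be a distribution on $D$ as in Fact~\ref{fact:bl}, let $u\in\U$, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $\lambda=242g\eta^2$, then $\eta^{-1}\ln\E_pe^{\eta u}\le\Psi_p(u)$.
\item[(b)] For every $\lambda>0$, $\ \eta^{-1}\ln\E_pe^{\eta u}\le\Psi_p(u)+g\eta/(2\lambda)$.
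\end{enumerate}
\end{lemma}

\begin{proof}
At almost every $y\in D$, the gradient of $u$ is either zero or the slope of an affine piece whose value at $y$ is at most $1$. If that slope is $w$, then $\sum_vy_vw_v^2\le g\,w\cdot y\le g$. Hence
\begin{equation}\label{eq:grad}
\sum_vy_v(\partial_vu)^2\le g\quad\text{almost everywhere on }D.
\end{equation}

(a) Let $m$ be a median of $u$, and let $b=\sqrt{2g/\lambda}=1/(11\eta)$. For $r\ge0$ put
\[
\chi=(u-m-r)_+,\qquad J(r)=\E_p\chi,\qquad q(r)=\Pr\nolimits_p[\chi>0]\le\tfrac12.
\]
Cauchy--Schwarz gives $J(r)^2\le q(r)\,\E_p\chi^2$, and hence $\E_p\chi^2\le2\Var_p\chi$. The gradient of $\chi$ vanishes almost everywhere on $\{\chi=0\}$. So Fact~\ref{fact:bl} and~\eqref{eq:grad} give $2\Var_p\chi\le b^2q(r)$. Combining these inequalities, $J(r)\le b\,q(r)$.

The function $J$ is Lipschitz and $J'=-q$ almost everywhere. It follows that $J(r)\le J(0)e^{-r/b}$. The same argument applies to $(m-u-r)_+$. Adding the two bounds and writing $X=|u-m|$, we get
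\[
\E_p(X-r)_+\le\Delta_p(u)\,e^{-11\eta r}\qquad\text{for all }r\ge0.
\]
By Taylor's formula with integral remainder,
\[
\E_p\big[e^{\eta X}-1-\eta X\big]=\int_0^\infty\eta^2e^{\eta r}\,\E_p(X-r)_+\,dr\le\frac\eta{10}\Delta_p(u).
\]
Since $e^a-1-a\le e^{|a|}-1-|a|$ for all real $a$, this gives
\[
\E_pe^{\eta(u-m)}\le1+\eta\,\E_p[u-m]+\frac\eta{10}\Delta_p(u).
\]
Taking logarithms proves (a).

(b) The second derivative of $\theta\mapsto\ln\E_pe^{\theta u}$ is the variance of $u$ under the density proportional to $e^{\theta u}p$. For $\theta\ge0$, Fact~\ref{fact:bl} applies to this density because $u$ is concave. By~\eqref{eq:grad} the variance is at most $g/\lambda$. Integrating twice gives $\ln\E_pe^{\eta u}\le\eta\E_pu+g\eta^2/(2\lambda)$. Finally, $\E_pu\le\Psi_p(u)$.
\end{proof}

\subsubsection{Sampling error and the regret bound}

The envelope $u_t$ depends on the samples, so we control the sampling error uniformly over $\U$. The proof is a routine covering argument, given in Appendix~A.

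\begin{lemma}\label{lem:emp}
For $\varepsilon_t=1/(8t^2)$ and some $N_t=O(nt^4\ln(2nt))$, conditionally on the history before round $t$,
\[
\E\sup_{u\in\U}\big|\Psi_{p_t}(u)-\Psi_{\hat p_t}(u)\big|\le\frac1{2t^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The point $x_t$ lies in $D$, so it is playable by Lemma~\ref{lem:D}. The log-density of $p_t$ is concave and varies by at most $\eta t+3\lambda H$ on $D$. It can be evaluated from the stored envelopes without further queries. The bounds on time and queries follow from Fact~\ref{fact:sample} and Theorem~\ref{thm:env}.

Let $r_t=\eta^{-1}\ln\E_{p_t}e^{\eta u_t}$ and fix a base $B$. Envelopes are nondecreasing, so $u_t\ge f_t(B)$ on the cube $\one_B+[0,\gamma]^\V\subseteq D$. By Lemma~\ref{lem:D}, this cube has $p_1$-measure at least $(\gamma/2)^ne^{-3\lambda H}$. Telescoping gives
\begin{equation}\label{eq:tele2}
\sum_{t=1}^Tr_t=\frac1\eta\ln\E_{p_1}e^{\eta\sum_tu_t}\ \ge\ \sum_{t=1}^Tf_t(B)-\frac{3\lambda H+2n\ln(2n)}{\eta}.
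\end{equation}
This holds for every outcome and every base.

Next, Theorem~\ref{thm:env}, (P2) and~\eqref{eq:round} give $\alpha\,\E\Psi_{\hat p_t}(u_t)\le\E f_t(S_t)$. By Lemma~\ref{lem:emp} and $\sum_t1/(2t^2)<1$,
\begin{equation}\label{eq:pay2}
\alpha\sum_{t=1}^T\E\Psi_{p_t}(u_t)\le\E\sum_{t=1}^Tf_t(S_t)+\alpha.
\end{equation}

In case (a), Lemma~\ref{lem:mgf}(a) gives $r_t\le\Psi_{p_t}(u_t)$. By~\eqref{eq:tele2} and~\eqref{eq:pay2}, the regret is at most
\[
\alpha\Big(726\,g\eta H+\frac{2n\ln(2n)}\eta+1\Big)\le78\alpha\sqrt{gHn\ln(2n)}\le50\sqrt{gHn\ln(2n)}.
\]
Here we used $gH\ge1$. In case (b), Lemma~\ref{lem:mgf}(b) bounds the regret by
\[
\alpha\Big(\frac{g\eta T}{2\lambda}+\frac{3\lambda H}{\eta}+2\Big)=\alpha\big(\sqrt{6gHT}+2\big)\le3\sqrt{gHT}.\qedhere
\]
\end{proof}

Since $H\le n$, the regret in part (a) is $O(n\sqrt{\log n})$ on every matroid. Theorem~\ref{thm:lower} with positions of size two gives a lower bound of $\Omega(n)$ for $T\ge n$. So as a function of $n$ alone, the polynomial-time bound is within a factor $O(\sqrt{\log n})$ of optimal.

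\section{Related Work}\label{sec:related}

Streeter and Golovin~\cite{SG} introduced online submodular maximization under a budget. Assignments and matroids were treated in~\cite{SGK,GKS}. The closest later result is that of Harvey, Liaw and Soma~\cite{HLS}, who obtain $(1-c/e-\varepsilon)$-regret $O(\sqrt{Td\ln(n/d)})$. Their $c$ is an average curvature, whereas Corollary~\ref{cor:curv} assumes a bound in each round. Non-oblivious potentials~\cite{FW,Zhang} give another route to $\sqrt T$ regret. Logarithmic regret is known for continuous rewards that are strongly DR-submodular~\cite{SRF}.

Recent work has concentrated on bandit feedback. Regret $\tilde O(T^{2/3})$ is known for partition matroids~\cite{Wan23} and for general matroids~\cite{WZ,QA}, and $O(\sqrt T)$ is known for cardinality constraints~\cite{NT}. Quinn and Aggarwal~\cite{QA} obtain regret independent of $T$ at any ratio strictly below that of their linearization. This gives $O((n-d)d^3)$ at ratio $1-1/e$ for a cardinality constraint, and bounded regret at smaller ratios for general matroids. We use stronger feedback, and obtain bounded regret at $1-1/e$ itself on every matroid, with the optimal dependence on $n$ and $d$ in Theorem~\ref{thm:main}.

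Several of our ingredients are borrowed. Inequality~\eqref{eq:upper} goes back to Nemhauser, Wolsey and Fisher~\cite{NWF}. For the straight path, Lemma~\ref{lem:path} is the Poisson clock argument of Calinescu et al.~\cite{CCPV}, and the same random time is used in~\cite{Zhang}. The observation that the map $x\mapsto1-e^{-x}$ leaves room beyond the polytope, used in Lemma~\ref{lem:D}, underlies measured continuous greedy~\cite{FNS}. Constant regret from a bound on exponential moments is the idea of mixability~\cite{Vovk}, and exponential weights on a convex body are standard~\cite{HAK}. Deriving exponential tails from a Poincar\'e inequality is due to Gromov and Milman~\cite{GM}. Regret bounds offset by absolute-value terms have also been studied in online convex optimization~\cite{Sak}. To our knowledge, the two-path comparison in Lemma~\ref{lem:gain}, the spread term in Theorem~\ref{thm:env}, and the resulting horizon-independent upper bounds are new.

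\section{Conclusions}\label{sec:conc}

We showed that the marginal values at two random sets per round are enough to attain the optimal $(1-1/e)$-regret for learning assignments, and the optimal worst-case regret over matroids of rank $d\le n/2$. The same feedback gives regret $O(\sqrt{nd}\log n)$ in polynomial time, for every horizon. Two questions remain open. We do not know whether regret $O(d\ln(en/d))$ is possible in polynomial time. We also do not know whether our bounds can be attained on general matroids when only feasible sets may be queried.

\begin{thebibliography}{99}\small
\bibitem{AK} D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\bibitem{BM} A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem{BoL} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{GAFA}, 2000.
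\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. \emph{IPCO}, 2007. Extended version in \emph{SIAM J. Comput.}, 2011.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
\bibitem{Cun} W. Cunningham. Testing membership in matroid polyhedra. \emph{J. Combin. Theory B}, 1984.
\bibitem{FNS} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{FW} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 2014.
\bibitem{FS} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 1997.
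\bibitem{GKS} D. Golovin, A. Krause and M. Streeter. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082, 2014.
\bibitem{GM} M. Gromov and V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 1983.
\bibitem{HLS} N. Harvey, C. Liaw and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. \emph{NeurIPS}, 2020.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem{MSV} V. Mirrokni, M. Schapira and J. Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. \emph{EC}, 2008.
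\bibitem{NWF} G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions, I. \emph{Math. Programming}, 1978.
\bibitem{NT} I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
\bibitem{QA} C. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
\bibitem{SRF} O. Sadeghi, P. Raut and M. Fazel. Improved regret bounds for online submodular maximization. arXiv:2106.07836, 2021.
\bibitem{Sak} S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{SG} M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. \emph{NIPS}, 2008.
\bibitem{SGK} M. Streeter, D. Golovin and A. Krause. Online learning of assignments. \emph{NIPS}, 2009.
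\bibitem{SVW} M. Sviridenko, J. Vondr\'ak and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.}, 2017.
\bibitem{Sz} S. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 1976.
\bibitem{Vovk} V. Vovk. A game of prediction with expert advice. \emph{JCSS}, 1998.
\bibitem{Wan23} Z. Wan, J. Zhang, W. Chen, X. Sun and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. \emph{ICML}, 2023.
\bibitem{WZ} Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627, 2026.
\bibitem{Zhang} Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. \emph{ICML}, 2022.
\end{thebibliography}

\section*{Appendix A: Proofs}

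\begin{proof}[Proof of Corollary~\ref{cor:curv}]
Let $\rho=1-c/e$ and $\eta=c/16$, and define $p_t$ and $x_t$ as before. We describe one round and drop the index $t$.

Play a set $S$ by rounding with marginals $x\in P(\M)$ in place of $\pi(x)$. Since $x\ge\pi(x)$, inequality~\eqref{eq:round} still holds for every monotone submodular function. Query the $n$ singletons and define
\[
s(y)=\sum_vy_vf(\{v\}),\qquad h(A)=f(A)-(1-c)\,s(\one_A).
\]
The function $h$ is nonnegative, monotone and submodular. Also $h(A)\le c\,s(\one_A)$, because $f(A)\le s(\one_A)$. Put
\[
w=\min\{\textsc{Envelope}(h,p),\ cs\},\qquad u=w+(1-c)s,
\]
and feed back $\min\{1,u\}$. We have $u(\one_A)\ge f(A)$ for all $A$, so~\eqref{eq:tele} remains valid.

By~\eqref{eq:round}, Theorem~\ref{thm:env} and (P2),
\[
\E f(S)\ge\E\Big[\E_p[\alpha w+(1-c)s]+\frac\alpha{10}\Delta_p(w)\Big].
\]
Direct calculation gives
\[
\alpha w+(1-c)s=\rho u+\frac{cu-w}{e},\qquad cu-w=(1-c)(cs-w)\ge0.
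\]
By (P1), $c\,\Delta_p(u)\le\Delta_p(w)+\E_p[cu-w]$. Both $1/e$ and $\alpha/10$ exceed $1/16$, and $\rho\le1$. Therefore
\[
\E f(S)\ge\rho\,\E\big[\E_pu+\eta\,\Delta_p(u)\big].
\]
By (P2) and~\eqref{eq:mgf}, it follows that $\E_tf_t(S_t)\ge\rho\,\E_tr_t$. Now~\eqref{eq:tele} bounds the $\rho$-regret by $16\ln|\B|/c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We use the usual weighting for sleeping experts~\cite{BM}. Keep $\eta=1/10$ and the definitions of $u_t$ and $r_t$, but set
\[
\omega_t(j,B)=\exp\Big(\eta\sum_{s<t}I_j(s)\big(u_s(\one_B)-r_s\big)\Big),\qquad p_t(\one_B)\propto\sum_jI_j(t)\,\omega_t(j,B).
\]
If all $I_j(t)$ vanish, choose $p_t$ arbitrarily.

For $I\in[0,1]$, convexity gives $e^{Ia}\le1+I(e^a-1)$. Also $\E_{p_t}e^{\eta(u_t-r_t)}=1$. Hence the total weight $\sum_{j,B}\omega_t(j,B)$ never increases, and stays at most $M|\B|$. So for all $j$ and $B$,
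\[
\sum_tI_j(t)f_t(B)\le\sum_tI_j(t)\,u_t(\one_B)\le\sum_tI_j(t)\,r_t+10\ln(M|\B|).
\]
Inequality~\eqref{eq:pay} holds for any distribution $p_t$ on the bases that is determined by the past. Multiplying it by $I_j(t)$ and summing over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Label the items of $P_k$ with bit strings of length $\lfloor\log_2|P_k|\rfloor$, using every string at least once. There are $L$ pairs $(k,i)$ consisting of a position and a bit index. Devote $\tau$ rounds to each pair, and let $f_t=0$ in any remaining rounds. In a round devoted to $(k,i)$, flip a fresh fair coin, and let $f_t(S)$ count the items of $S\cap P_k$ whose $i$th bit equals the coin. This function is linear and is at most $1$ on feasible sets.

Any learner earns at most $\tau/2$ per pair in expectation. In hindsight, one assignment agrees with a majority coin value for every pair simultaneously. Its expected reward per pair is $(\tau+\E|\xi_1+\dots+\xi_\tau|)/2$, where the $\xi_i$ are independent uniform signs.

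For the first claim, take $\tau=1$ and use only the first $\min\{T,L\}$ pairs. Each contributes at least $\alpha-\frac12>\frac18$ to the expected regret.

For the second claim, take $\tau=\lfloor1/c^2\rfloor\ge1/(2c^2)$. Khinchin's inequality~\cite{Sz} gives $\E|\xi_1+\dots+\xi_\tau|\ge\sqrt{\tau/2}$. Since $c\sqrt\tau\le1$, each pair contributes at least
\[
\Big(1-\frac ce\Big)\Big(\frac\tau2+\sqrt{\frac\tau8}\Big)-\frac\tau2\ \ge\ \sqrt\tau\Big(\frac{\alpha}{\sqrt8}-\frac1{2e}\Big)\ \ge\ \frac1{40c}.
\]
In both cases some fixed outcome of the coins gives at least the average regret.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
For $u\in\U$ and $m\in[0,1]$, let $\phi_{u,m}=u+|u-m|/10$. Every distribution $p$ on $D$ satisfies $\Psi_p(u)=\min_{m\in[0,1]}\E_p\phi_{u,m}$. It therefore suffices to bound
\[
\sup_{u,m}\big|\E_{p_t}\phi_{u,m}-\E_{\hat p_t}\phi_{u,m}\big|.
\]
The functions $\phi_{u,m}$ take values in $[0,2]$ on $D$. So replacing $p_t$ by the actual law of the samples changes each expectation by at most $2\varepsilon_t=1/(4t^2)$.

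Each $\phi_{u,m}$ is described by $2n+3$ parameters in $[0,1]$. Since $\|y\|_1\le2n$ on $D$, changing every parameter by at most $\zeta$ changes the function by at most $4n\zeta$. Round the parameters down to multiples of $1/(nN_t)$. This leaves at most $(nN_t+1)^{2n+3}$ functions and introduces an error of at most $4/N_t$. Hoeffding's inequality and a union bound show that the expected largest sampling error is $O\big(\sqrt{n\ln(nN_t)/N_t}\big)$. This is at most $1/(4t^2)$ when $N_t$ is a sufficiently large constant multiple of $nt^4\ln(2nt)$.
\end{proof}

\end{document}
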